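# Online maximum $k$-vertex coverage in general graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online maximum $k$-vertex coverage problem. Vertices are released one at a time with their incident edges, and at most $k$ of them may be held. A vertex that is rejected or dropped can be remembered, but never taken back. The goal is to cover as many edges as possible. In general graphs, the best competitive ratio known so far is the $\frac12$ obtained by holding the largest degrees.

We give a randomized algorithm with ratio $\frac34(1-2/\sqrt k)$ against an oblivious adversary, for all edge-weighted graphs. When an edge does not disclose its second endpoint in advance, this settles the problem as $k\to\infty$: the optimal ratio is $\frac34$ for randomized algorithms and $\frac12$ for deterministic ones. When each vertex discloses the names of its neighbors, we also give a deterministic algorithm for unweighted simple graphs and large $k$. It covers at least $(\frac34-\varepsilon)OPT-O_\varepsilon(k)$ edges.

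## 1 Introduction

An instance of the *maximum $k$-vertex coverage* (M$k$VC) problem consists of a graph $G=(V,E)$ and an integer $k$. One looks for at most $k$ vertices that touch as many edges as possible. In WEIGHTED M$k$VC, each edge $e$ has a weight $w(e)>0$, and the covered weight is maximized. These are the graph cases of *maximum $k$-coverage* (M$k$C), with edges as elements and vertices as sets.

We consider the online model with swaps studied by Ausiello, Boria, Giannakos, Lucarelli and Paschos [2, 3]. At each step a vertex is released with all its incident edges. The algorithm may add it to the solution and may drop other vertices, provided that at most $k$ remain. Rejections and deletions are final. As in [4, 5], the bound $k$ applies to the solution, and the algorithm may keep records about discarded vertices. Our algorithms do so. Randomized algorithms face an oblivious adversary.

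An edge can be revealed in two ways.

- In the *anonymous* model it is just an element, and its second endpoint is learned when that endpoint is released. This is online M$k$C restricted to graphs.
- In the *labelled* model a vertex comes with the names of all its neighbors. This is natural when the vertex set is given beforehand, as in [2].

An algorithm for the first model also works in the second.

Offline, linear programming gives ratio $\frac34$ for M$k$VC [1], and semidefinite programming gives $0.92$ [7]. McGregor and Vu [8] reach $1-\varepsilon$ in a data stream with unlimited computation. They choose the vertices after the stream has ended, so their algorithm is not online.

For online M$k$C, Saha and Getoor [12] obtained ratio $\frac14$, and Rawitz and Rosén [11] treated sets with costs. Chan et al. [5] obtained a ratio tending to $0.3178$ for all monotone submodular functions. For such functions, Buchbinder, Feldman and Schwartz [4] ruled out deterministic ratios above $\frac12$ and randomized ratios above $\frac34$.

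For online M$k$VC, Ausiello et al. [2] noted that holding the $k$ largest degrees is $\frac12$-competitive. They obtained $0.55$ in regular graphs and $0.6075$ in regular bipartite graphs, and named the extension to general graphs as their main open problem. The published version [3] adds that deterministic algorithms cannot asymptotically exceed $\frac23$. To our knowledge, neither $\frac12$ nor $\frac23$ has been improved since.

In Section 2 we determine both asymptotic ratios of the anonymous model. The main result, Theorem 1, is a randomized algorithm of ratio $\frac34(1-2/\sqrt k)$ in arbitrary weighted graphs. The matching negative results, $\frac34$ with randomization and $\frac12$ without, are much easier. In Section 3 we show that in the labelled model a deterministic algorithm approaches $\frac34$ on unweighted simple graphs when $k$ and $OPT/k$ are large. In that model we prove $\frac34$ optimal only if the input may stop before all vertices are released. The appendix gives an efficient version of the randomized algorithm.

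We use the following notation. The weight covered by $A\subseteq V$ is $m(A)$. The value of the algorithm is $SOL$. An optimal solution among the released vertices is $A^*$, and $OPT=m(A^*)$. All our guarantees hold after every step. The weighted degree of $v$ is $d(v)$, so $m(A)\ge\frac12\sum_{v\in A}d(v)$. An edge is *forward* for the endpoint released first and *backward* for the other. It is *pending* while only one endpoint has been released. We write $t_+=\max\{t,0\}$.

For $x\in[0,1]^V$, with $x_v=0$ on unreleased vertices, let $|x|=\sum_vx_v$ and
$$F(x)=\sum_{uv\in E}w(uv)\bigl(1-(1-x_u)(1-x_v)\bigr).$$
The function $F$ is nondecreasing. It is concave on the segment joining $x$ and $x'$ whenever $x\le x'$, since its quadratic coefficient along that segment is nonpositive.

## 2 Maximum $k$-vertex coverage in the anonymous model

We begin with the negative results. The idea of covering again what the algorithm already holds comes from [2, Proposition 2] and [4]. We only have to realize it in a simple graph.

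**Proposition 1.** *In the anonymous model, every deterministic algorithm has ratio at most $\frac12+O(1/\sqrt k)$, and every randomized algorithm has ratio at most $\frac34+O(1/\sqrt k)$. This holds in unweighted simple bipartite graphs, even if the number of vertices is known and all of them are released.*

*Proof.* Let $d=\lceil\sqrt k\rceil$. Release $2k$ vertices, each with $d$ new edges, and let $A$ be the solution at that moment. Choose a set $R$ of $k$ of these vertices. Next release $d$ hubs, the $i$-th being the second endpoint of the $i$-th edge of every vertex of $R$. Finally release one leaf for each of the other $kd$ edges.

The hubs and $k-d$ initial vertices outside $R$ give $OPT\ge d(2k-d)$. On the other hand,
$$SOL\le kd+d\,|A\setminus R|+k.$$
Against a deterministic algorithm take $R\supseteq A$. Against a randomized one take $R$ uniformly at random, so that $\mathbb E|A\setminus R|\le k/2$. $\square$

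### 2.1 The algorithm

Suppose that a place in the solution costs $\lambda>0$. When $v$ is released, we decide for every $\lambda$ which fraction $X_v(\lambda)$ of $v$ we would give up at that cost. To do so, we share the cost among the edges of $v$.

For one fixed $\lambda$, it would suffice to let an edge $uv$, with $u$ released first, pay at rate $X_u$ to both endpoints. The edge then loses at most $X_u(1-X_u)\le\frac14$ against the optimum. The difficulty is that the relevant cost rises as the input grows. Since deletions are final, $X_v$ must be nondecreasing in $\lambda$. Yet $v$ becomes more useful when its neighbors are dropped. We therefore let the rate on a backward edge anticipate what its first endpoint will do at higher costs.

Put
$$a(X)=X-\left(X-\tfrac12\right)_+^2\qquad(0\le X\le1).$$
This function is increasing and concave, with $a(0)=0$ and $a(X)\le X$. Let $D_v$ be the total weight of the forward edges of $v$, and let $N^-(v)$ be the set of its earlier neighbors. For $\lambda>0$ and $Y\in[0,1]$ define, in order of release,
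$$g_v(\lambda,Y)=D_v\,a(Y)+\sum_{u\in N^-(v)}w(uv)\,b_u(\lambda,Y),\tag{1}$$
$$X_v(\lambda)=\min\bigl(\{Y\in[0,1]:g_v(\lambda,Y)\ge\lambda\}\cup\{1\}\bigr),\tag{2}$$
$$b_v(\lambda,Y)=\min\left\{1,\ \sup_{\mu>0}\ \min\left\{\frac\lambda\mu\,a(X_v(\mu)),\ \frac{\lambda}{2\mu}+\frac Y4\right\}\right\}.\tag{3}$$

The function $b_v$ is nondecreasing in both arguments and $\frac14$-Lipschitz in $Y$. In particular, the minimum in (2) exists. The supremum in (3) is homogeneous of degree one in $(\lambda,Y)$. Hence, for $0<r\le1$,
$$r\,b_v(\lambda,Y)=\min\{r,\ b_v(r\lambda,rY)\},\qquad g_v(r\lambda,rY)\ge r\,g_v(\lambda,Y).\tag{4}$$
By continuity in $Y$, the value $X=X_v(\lambda)$ satisfies
$$X<1\ \Rightarrow\ g_v(\lambda,X)\ge\lambda,\qquad\qquad X>0\ \Rightarrow\ g_v(\lambda,X)\le\lambda.\tag{5}$$

We turn these functions into random priorities. Rounding a decreasing fractional solution by independent thresholds is used in [4]. Holding the $k$ largest random priorities is the principle of priority sampling [6].

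---

**ALGORITHM M$k$VC-G**

1. $A=\emptyset$.
2. For each released vertex $v$:
   - compute $X_v$ and $b_v$ by (1)–(3);
   - draw $U_v,U'_v$ independently and uniformly from $[0,1]$;
   - set $\pi_v=\sup\{\lambda>0:X_v(\lambda)<U_v\}$, with $\sup\emptyset=0$;
   - add $v$ to $A$ with the key $(\pi_v,U'_v)$;
   - if $|A|>k$, delete the vertex of lexicographically smallest key.
3. Return $A$.

---

### 2.2 The fractional solution

Let $x_v(\lambda)=1-X_v(\lambda)$. The next proposition is the core of the paper. Guarantees of the form (6) go back to [13]. For one fixed cost, an online version with $\frac12$ in place of $\frac34$ holds for all monotone submodular functions [9]. Here we need all costs at once, with nested solutions.

**Proposition 2.** *Each $x_v$ is nonincreasing and vanishes for $\lambda>d(v)$. After every step, for every $\lambda>0$ and every set $O$ of released vertices,*
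$$F(x(\lambda))-\lambda|x(\lambda)|\ \ge\ \tfrac34\,m(O)-\lambda|O|.\tag{6}$$

*Proof.* Since $g_v\le d(v)$, we have $X_v(\lambda)=1$ for $\lambda>d(v)$. Monotonicity follows from the first claim.

**Claim 1.** *If $X_v(\lambda)<1$ and $0<r\le1$, then $X_v(r\lambda)\le rX_v(\lambda)$.*

*Proof.* By (4) and (5), $g_v(r\lambda,rX_v(\lambda))\ge r\lambda$. Now apply (2). $\square$

Fix $\lambda$. In the next three claims, $v$ is a released vertex, $Y\in[0,1]$ is arbitrary, and
$$X=X_v(\lambda),\qquad \xi=X-\tfrac12,\qquad b=b_v(\lambda,Y).$$

**Claim 2.** *We have $\min\{a(X),\frac12+\frac Y4\}\le b\le\max\{X,\frac12+\frac Y4\}$. If $X<1$, every term of the supremum in (3) with $\mu\le\lambda$ is at most $X$.*

*Proof.* The lower bound is the term $\mu=\lambda$. If $X=1$, the upper bound is trivial. If $X<1$ and $\mu\le\lambda$, Claim 1 gives $\frac\lambda\mu a(X_v(\mu))\le X$. Terms with $\mu>\lambda$ are at most $\frac12+\frac Y4$. $\square$

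The accounting uses three functions:
$$\sigma(X)=\tfrac14-X(1-a(X))=\xi^2-X\xi_+^2,$$
$$P(X)=\tfrac14-(1-X)a(X)=\xi^2+(1-X)\xi_+^2,$$
$$s(b,Y)=\begin{cases}\frac12\left(b-\frac12\right)_+^2&\text{if }Y\le\frac23,\\[2pt] 0&\text{otherwise.}\end{cases}$$
The quantity $s$ is a surplus that an edge passes to its second endpoint. Claim 3 will show that the surplus is available. Claim 4 will show that it pays for the anticipation in (3).

**Claim 3.** $P(X)+Y(b-X)\ge s(b,Y)$.

*Proof.* The difference of the two sides is concave in $b$. By Claim 2, it suffices to check three values of $b$.

(i) Let $b=X$. The left side is at least $\xi^2$, and the right side is at most $\xi^2/2$.

(ii) Let $b=a(X)$. By (i) we may suppose $\xi>0$. The left side is $\xi^2(\frac32-\xi-Y)\ge0$. If $Y\le\frac23$, it is at least
$$\xi^2\left(\tfrac56-\xi\right)\ge\tfrac12\xi^2(1-\xi)^2=s(b,Y).$$

(iii) Let $b=\frac12+\frac Y4$. The left side is
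$$Q=\left(\xi-\tfrac Y2\right)^2+\left(\tfrac12-\xi\right)\xi_+^2\ge0.$$
For $Y\le\frac23$ we must show $Q\ge Y^2/32$. This is clear if $\xi\le0$. If $0\le\xi\le\frac13$, then
$$Q-\frac{Y^2}{32}\ \ge\ \left(\xi-\frac Y2\right)^2+\frac{\xi^2}7-\frac{Y^2}{32}\ =\ \frac87\left(\xi-\frac{7Y}{16}\right)^2.$$
If $\xi\ge\frac13$, then $Q\ge(\xi-\frac13)^2+(\frac12-\xi)\xi^2$. The derivative of this expression is $(\xi-\frac13)(2-3\xi)$, which is nonnegative on $[\frac13,\frac12]$. Hence $Q\ge\frac1{54}>\frac1{72}\ge Y^2/32$. $\square$

For $u\in N^-(v)$ put $b_{uv}=b_u(\lambda,X_v(\lambda))$. The total surplus received by $v$ is
$$S_v=\sum_{u\in N^-(v)}w(uv)\,s\bigl(b_{uv},X_v(\lambda)\bigr).$$

**Claim 4.** *If $D_v>0$, then*
$$(1-Y)(b-X)\le\left(\tfrac34-X\right)_+^2\qquad\text{and}\qquad(1-Y)(b-X)\le\sigma(X)+\frac{S_v}{D_v}.$$

*Proof.* Both right sides are nonnegative, so suppose $b>X$. Then $X<1$. By Claim 2, only terms with $\mu>\lambda$ can exceed $X$ in (3). Take such a term, and put
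$$r=\frac\lambda\mu<1,\qquad X'=X_v(\mu),\qquad \delta=\min\left\{r\,a(X'),\ \frac r2+\frac Y4\right\}-X>0.$$
It suffices to prove both bounds for $(1-Y)\delta$.

From $\delta\le\frac r2+\frac Y4-X$ we get $1-Y\le(2r-1)-4(\xi+\delta)$. Therefore
$$(1-Y)\delta\le(2r-1)\delta-4\delta(\xi+\delta).\tag{7}$$
As $r<1$, the right side is at most $4\delta(\frac14-\xi-\delta)\le(\frac14-\xi)_+^2$. This is the first bound.

If $X\ge\frac34$, the second bound follows from the first. It also follows if $\frac23<X<\frac34$, because then
$$\left(\tfrac14-\xi\right)^2\le\tfrac1{144}\le(1-X)\xi^2=\sigma(X).$$

Now let $X\le\frac23$. The term $-4\delta(\xi+\delta)$ is at most $\xi^2$ if $\xi<0$, and is negative otherwise. In both cases it is at most $\sigma(X)$. By (7), it remains to prove that $(2r-1)D_v\delta\le S_v$. We may suppose $r>\frac12$.

Since $\delta>0$, we have $rX'>X$, and in particular $X'>0$. By (4), for each $u\in N^-(v)$,
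$$r\,b_u(\mu,X')=\min\{r,\ b_u(\lambda,rX')\}\ge\min\{r,\ b_{uv}\}.$$
By (5), $g_v(\lambda,X)\ge\lambda=r\mu\ge r\,g_v(\mu,X')$. Expanding both sides by (1) gives
$$D_v\delta\ \le\ D_v\bigl(r\,a(X')-a(X)\bigr)\ \le\sum_{u\in N^-(v)}w(uv)\,(b_{uv}-r)_+.\tag{8}$$
Finally, the arithmetic-geometric mean inequality gives
$$2\left(r-\tfrac12\right)(b_{uv}-r)_+\le\tfrac12\left(b_{uv}-\tfrac12\right)_+^2=s(b_{uv},X).$$
Multiplying (8) by $2r-1$ proves the claim. $\square$

We now prove (6). Let $o_v$ be the indicator of $v\in O$, and omit $\lambda$ from $x_v$ and $X_v$. The difference $o_v-x_v$ can be positive only if $X_v>0$, and negative only if $X_v<1$. So (5) gives
$$\lambda(o_v-x_v)\ge g_v(\lambda,X_v)\,(o_v-x_v).\tag{9}$$

Consider an edge $e=uv$ whose first endpoint $u$ has been released. Write $X=X_u$, $Y=X_v$ and $b=b_u(\lambda,Y)$. If $e$ is pending, take $Y=1$ and $o_v=x_v=0$. Define
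$$T_e=1-XY-\tfrac34\max\{o_u,o_v\}+a(X)(o_u-x_u)+b\,(o_v-x_v).$$
Summing (9) over the released vertices and using (1), we obtain
$$F(x)-\tfrac34m(O)+\lambda(|O|-|x|)\ \ge\ \sum_ew(e)\,T_e.$$

Apply Claims 3 and 4 to the vertex $u$, for which $D_u>0$. There are four cases.

| $(o_u,o_v)$ | Value of $T_e$ | Lower bound |
|---|---|---|
| $(0,0)$ | $(1-X)(1-a(X))-(1-Y)(b-X)$ | $0$ |
| $(1,0)$ | $\sigma(X)-(1-Y)(b-X)$ | $-S_u/D_u$ |
| $(0,1)$ | $P(X)+Y(b-X)$ | $s(b,Y)$ |
| $(1,1)$ | $\sigma(X)-(1-Y)(b-X)+b$ | $s(b,Y)-S_u/D_u$ |

The first row uses $(1-X)(1-a(X))\ge(1-X)^2\ge(\frac34-X)_+^2$. The last uses $b\ge s(b,Y)$. In every case $T_e\ge o_v\,s(b,Y)-o_uS_u/D_u$. Consequently,
$$\sum_ew(e)\,T_e\ \ge\ \sum_{v\in O}S_v-\sum_{u\in O,\ D_u>0}S_u\ \ge\ 0,$$
which proves (6). $\square$

### 2.3 The competitive ratio

**Theorem 1.** *ALGORITHM M$k$VC-G has competitive ratio at least $\frac34\left(1-\frac2{\sqrt k}\right)$ for WEIGHTED M$k$VC in general graphs, against an oblivious adversary.*

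*Proof.* Let $n$ vertices have been released. If $n\le k$ the solution is optimal, so suppose $n>k$. The keys are independent and almost surely distinct, and $A$ consists of the $k$ largest.

For a threshold $\tau=(\lambda,t)\in[0,\infty)\times[0,1]$, let $p_v(\tau)$ be the probability that the key of $v$ exceeds $\tau$. In terms of one-sided limits, with $x_v(0-)=1$,
$$p_v(\tau)=t\,x_v(\lambda+)+(1-t)\,x_v(\lambda-).$$
Thus $|p(\tau)|$ is nonincreasing in $\tau$ and takes every value in $[0,n]$.

Inequality (6) holds with $p(\tau)$ in place of $x(\lambda)$. For $\lambda>0$, it holds at both one-sided limits by continuity, and between them by concavity. For $\lambda=0$, it follows by letting $\lambda\downarrow0$ and using the monotonicity of $F$.

Let $q=\min\{1,|p(\tau)|/k\}$, and let $O$ contain each vertex of $A^*$ with probability $q$. Then $\mathbb E\,m(O)\ge q\,OPT$ and $\mathbb E|O|\le|p(\tau)|$. Averaging (6) over $O$ gives
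$$F(p(\tau))\ge\tfrac34\,OPT\cdot\min\{1,|p(\tau)|/k\}.\tag{10}$$

Let $\Lambda$ be the $k$-th largest key in an independent copy of all the keys. An edge is covered whenever the key of one of its endpoints exceeds the $k$-th largest key of the other vertices, taken as $-\infty$ if there are fewer than $k$ of them. This last key is independent of the keys of the endpoints, and it is stochastically at most $\Lambda$. Summing over the edges,
$$\mathbb E\,SOL\ge\mathbb E\,F(p(\Lambda)).\tag{11}$$

For $0<r<k$, choose $\tau$ with $|p(\tau)|=k-r$. If $|p(\Lambda)|<k-r$, then at least $k$ keys of the copy exceed $\tau$. The number of such keys has mean $k-r$ and variance at most $k$. By Chebyshev's inequality,
$$\mathbb E\,\bigl(k-|p(\Lambda)|\bigr)_+\le\int_0^\infty\min\{1,k/r^2\}\,dr=2\sqrt k.$$
Together with (10) and (11), this proves the theorem. $\square$

Proposition 1, Theorem 1 and the largest-degree rule give the following.

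**Corollary 1.** *In the anonymous model, as $k\to\infty$, the optimal competitive ratio of M$k$VC tends to $\frac34$ for randomized algorithms and to $\frac12$ for deterministic algorithms. The same holds for WEIGHTED M$k$VC.*

## 3 Maximum $k$-vertex coverage in the labelled model

In this section graphs are simple and unweighted. The adversary of Proposition 1 is no longer available, because the hubs would be visible in advance. The bound $\frac34$ survives for guarantees that hold after every step.

**Proposition 3.** *In the labelled model, if the input may stop at any step, every randomized algorithm has ratio at most $\frac34+O(1/\sqrt k)$. This remains true if an additive loss of $O(k)$ is allowed.*

*Proof.* Take two disjoint copies of $K_{k,d}$, with $d=\lceil\sqrt k\rceil$. Release the side of size $k$ of each copy. Then release the other side of a uniformly chosen copy, and stop. We have $\mathbb E\,SOL\le\frac32kd$, whereas $OPT\ge d(2k-d)\ge k^{3/2}$. $\square$

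We now round the fractional solution of Proposition 2 deterministically. Knowing the set $N^+(v)$ of later neighbors of $v$ lets us balance the rounding errors around vertices that have not yet been released. We use the method of conditional expectations [10] with a quadratic potential.

Let $1/\varepsilon\ge4$ be an integer. For $j\ge0$ put $\lambda_j=(1+\varepsilon)^j$ and $x^j=x(\lambda_j)$. Call $j$ *open* for $v$ if the sum of $x^j_u$ over the vertices $u$ released before $v$ is less than $k/\varepsilon$.

A *level* is a pair of integers $\ell=(j,i)$ with $j\ge 0$ and $0\le i\le\varepsilon^{-2}$. Levels are ordered lexicographically. Define
$$y_v^\ell=\begin{cases}x_v^{j+1}+(1-i\varepsilon^2)(x_v^j-x_v^{j+1})&\text{if $j$ is open for $v$,}\\ x_v^{j+1}&\text{otherwise,}\end{cases}$$
$$z_v^\ell=\begin{cases}1&\text{if }d(v)\ge\lambda_j/\varepsilon^3,\\ y_v^\ell&\text{otherwise.}\end{cases}$$
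The value $z_v^\ell$ is nonincreasing in $\ell$, and it is zero when $\lambda_j>d(v)$. So each vertex involves finitely many levels. A level is *live* as long as $|z^\ell|\le k$, counting the current vertex. Finally, put
$$h_v^\ell=d(v)-\sum_{u\in N^-(v)}z_u^\ell,\qquad c_v^\ell=\left(\sqrt{\lambda_j},\ \frac{h_v^\ell}{\sqrt{\lambda_j}},\ \mathbf 1_{N^+(v)}\right)\in\mathbb R^2\times\mathbb R^V.$$

---

**ALGORITHM M$k$VC-L$(\varepsilon)$**

1. $A=\emptyset$, and $Z^\ell=0\in\mathbb R^2\times\mathbb R^V$ for every level $\ell$.
2. For each released vertex $v$:
   - for $U_v\in[0,1)$, write $\eta_v^\ell=\mathbf 1[U_v<z_v^\ell]-z_v^\ell$;
   - choose $U_v$ to minimize $\sum_{\ell\text{ live}}\|Z^\ell+\eta_v^\ell c_v^\ell\|_2^2$;
   - add $\eta_v^\ell c_v^\ell$ to $Z^\ell$ for every live $\ell$;
   - add $v$ to $A$ with rank $|\{\ell:U_v<z_v^\ell\}|$;
   - if $|A|>k$, delete a vertex of smallest rank.
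3. Return $A$.

---

**Theorem 2.** *Let $1/\varepsilon\ge4$ be an integer. There is a constant $C=C(\varepsilon)$ such that, for $k\ge C$, in the labelled model and on every unweighted simple graph, the deterministic ALGORITHM M$k$VC-L$(\varepsilon)$ satisfies*
$$SOL\ge\left(\tfrac34-23\varepsilon\right)OPT-Ck.$$

*Proof.* Put $C_0=24\varepsilon^{-9}$ and $C=2C_0/\varepsilon^3$. We may suppose $OPT\ge Ck$.

**Claim 5.** $\sum_\ell\|Z^\ell\|_2^2\le C_0\,OPT$.

*Proof.* If $U_v$ were uniform, $\eta_v^\ell$ would have mean zero and variance at most $z_v^\ell$. It can be nonzero only if $d(v)<\lambda_j/\varepsilon^3$, and then $\|c_v^\ell\|_2^2\le3\lambda_j/\varepsilon^6$. So the minimizing choice increases the sum by at most $3\varepsilon^{-6}\sum_{\ell\text{ live}}\lambda_jz_v^\ell$.

Let $n_j$ be the number of released vertices of degree at least $\lambda_j$. While level $(j,i)$ is live, its values $z_v^\ell$ sum to at most $\min\{k,n_j\}$. If $W$ consists of the $k$ released vertices of largest degree (all of them, if there are fewer), then
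$$\sum_j\lambda_j\min\{k,n_j\}=\sum_{v\in W}\ \sum_{j:\lambda_j\le d(v)}\lambda_j\le\frac2\varepsilon\sum_{v\in W}d(v)\le\frac4\varepsilon\,OPT.$$
There are at most $2\varepsilon^{-2}$ levels for each $j$, and the claim follows. $\square$

**Claim 6.** *Some level $\ell=(j,i)$ satisfies*
$$\frac{\varepsilon\,OPT}{2k}\le\lambda_j\le\frac{4\,OPT}k,\qquad|z^\ell|\le(1-\varepsilon)k,\qquad F(z^\ell)\ge\left(\tfrac34-21\varepsilon\right)OPT.$$

*Proof.* Let $K=(1-2\varepsilon)k$. Let $j_0$ be the largest index with $\lambda_{j_0}\le\varepsilon\,OPT/k$. Let $j\ge j_0$ be the smallest index with $|x^{j+1}|\le K$. The lower bound on $\lambda_j$ is immediate. We first find $i$ such that $|y^\ell|\le K$ and $F(y^\ell)\ge(\frac34-21\varepsilon)OPT$.

If $j=j_0$, take $i=\varepsilon^{-2}$. Then $y^\ell=x^{j+1}$, and (6) gives $F(y^\ell)\ge(\frac34-2\varepsilon)OPT$.

Suppose $j>j_0$. Then $|x^j|>K\ge k/2$. So more than $k/2$ vertices have degree at least $\lambda_j$, which gives $\lambda_j\le4\,OPT/k$. Put $x=x^{j+1}$ and $x'=y^{(j,0)}$, and define
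$$L(y)=\tfrac34OPT+\lambda_j(|y|-k).$$
We have $x\le x'$ and $|x'|-|x|\le k/\varepsilon+1$. By (6), $F(x)\ge L(x)-\varepsilon\lambda_jk$. There are two cases.

(a) The index $j$ was open for every vertex. Then $x'=x^j$, and (6) gives $F(x')\ge L(x')$.

(b) The index $j$ was open only for a proper prefix of the input. Let $p$ be the restriction of $x^j$ to that prefix. Then $|p|\ge k/\varepsilon$ and $p\le x'\le p+x$. Inequality (6) for the prefix, with $O=\emptyset$, gives
$$F(x')\ge F(p)\ge\lambda_j|p|\ge L(x')-OPT.$$

In both cases $|x'|>K$. Take the smallest $i$ with $|y^\ell|\le K$. Then
$$|y^\ell|\ge K-\varepsilon^2(k/\varepsilon+1)\ge(1-4\varepsilon)k.$$
Write $y^\ell=(1-t)x+tx'$. In case (b), $t\le k/|x'|\le\varepsilon$. By concavity, in both cases,
$$F(y^\ell)\ge L(y^\ell)-\varepsilon\lambda_jk-\varepsilon\,OPT\ge\left(\tfrac34-21\varepsilon\right)OPT.$$

It remains to pass from $y^\ell$ to $z^\ell\ge y^\ell$. Let $q$ be the number of released vertices of degree at least $\lambda_j/\varepsilon^3$. Each has degree at least $OPT/(2\varepsilon^2k)$, so $\min\{q,k\}\le4\varepsilon^2k\le\varepsilon k$. Hence $|z^\ell|\le K+q\le(1-\varepsilon)k$. $\square$

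Fix the level given by Claim 6 and omit its superscript. It is live throughout, so $Z=\sum_v\eta_vc_v$. Let $B=\{v:U_v<z_v\}$. Claim 5, applied to the first coordinate of $Z$, gives
$$\bigl||B|-|z|\bigr|\le\sqrt{C_0\,OPT/\lambda_j}\le\sqrt{2C_0k/\varepsilon}\le\varepsilon k.$$
Thus $|B|\le k$. The vertices of $B$ have larger rank than all the others, so $B\subseteq A$.

The coordinate of $Z$ indexed by a vertex $v$ is $H_v=\sum_{u\in N^-(v)}\eta_u$. Expanding $F(z)=\sum_vd(v)z_v-\sum_{uv\in E}z_uz_v$ at $z+\eta=\mathbf 1_B$ gives
$$m(B)-F(z)=\sum_v\eta_vh_v-\sum_{v\in B}H_v.$$
By Claim 5 and the Cauchy–Schwarz inequality,
$$\Bigl|\sum_v\eta_vh_v\Bigr|\le\sqrt{C_0\,OPT\,\lambda_j}\le\varepsilon\,OPT,\qquad\Bigl|\sum_{v\in B}H_v\Bigr|\le\sqrt{k\,C_0\,OPT}\le\varepsilon\,OPT.$$
Therefore $SOL\ge m(B)\ge(\frac34-23\varepsilon)OPT$. $\square$

In a $\Delta$-regular graph with at least $k$ vertices, $OPT\ge k\Delta/2$. So the guarantee of Theorem 2 approaches $\frac34$ when $k$ and $\Delta$ are large. In that range it also improves the deterministic ratios $0.55$ and $0.6075$ of [2].

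## 4 Conclusions

Online M$k$VC admits a randomized ratio tending to $\frac34$ in all weighted graphs. In the anonymous model this is optimal, and randomization is necessary to exceed $\frac12$ asymptotically.

Three questions remain. The first is whether $\frac34$ can be exceeded in the labelled model when every vertex is certain to be released and only the final solution counts. The second is whether $\frac34$ can be reached with no record of discarded vertices. The third is the optimal ratio for set systems in which each element lies in at most $f\ge3$ sets.

## A An efficient version of ALGORITHM M$k$VC-G

**Proposition 4.** *For every integer $N\ge11$, there is a randomized algorithm for WEIGHTED M$k$VC with ratio at least $(\frac34-\frac8N)(1-\frac2{\sqrt k})$ against an oblivious adversary. It records $O(N)$ numbers per released vertex and the first endpoint of each pending edge. It uses $N^{O(1)}$ arithmetic operations per edge, plus $O(\log k)$ per vertex.*

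*Proof.* Discard isolated vertices. We change only (2). For a vertex $v$, let $d=d(v)$ and $\mu_j=jd/N$ for $0\le j\le N$. For $j\ge1$, let $\theta_j$ be the least nonnegative multiple $\theta$ of $1/(Nd)$ such that
$$\mu_j\theta<1\qquad\text{and}\qquad g_v(\mu_j,\mu_j\theta)\ge\mu_j.$$
Put $\theta_j=\infty$ if there is none. Define $X_v(\lambda)=\min\{1,\lambda\theta_j\}$ on $(\mu_{j-1},\mu_j]$, and $X_v(\lambda)=1$ for $\lambda>d$.

By (4), a value $\theta$ that is admissible at $\mu_j$ satisfies the same two conditions at every smaller cost. Hence $\theta_j$ is nondecreasing in $j$, and both Claim 1 and the first implication of (5) still hold. Claims 2 and 3 follow as before.

Suppose $X_v(\lambda)>0$ with $\lambda\in(\mu_{j-1},\mu_j]$. By the choice of $\theta_j$, some $Y\ge X_v(\mu_j)-1/N$ has $g_v(\mu_j,Y)<\mu_j$. Since $g_v$ is nondecreasing in both arguments and $d$-Lipschitz in $Y$,
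$$g_v(\lambda,X_v(\lambda))\le\mu_j+d/N\le\lambda+2d/N.$$
The final bound is trivial for $\lambda>d$. It replaces the second implication of (5).

That implication was used twice. In (8), the error replaces $S_v$ by $S_v+2d(v)/N$ in Claim 4, and this quantity is charged only when $v\in O$. In (9), the error is at most $2d(v)/N$, again only when $v\in O$. The total loss is at most
$$\frac4N\sum_{v\in O}d(v)\le\frac8N\,m(O).$$
So (6) holds with $\frac34-\frac8N$ in place of $\frac34$, and the proof of Theorem 1 applies.

For the running time, consider one of the intervals $(\mu_{j-1},\mu_j]$ or $(d,\infty)$. On it, both $a(X_v(\mu))/\mu$ and $1/\mu$ are nonincreasing. The supremum in (3) is therefore the largest of $N+1$ explicit limits at left endpoints, and $b_v$ is evaluated in $O(N)$ operations. Finding all the $\theta_j$ takes at most $N^3$ evaluations of $g_v$. The priority $\pi_v$ is read from this table, and the solution is kept in a heap. $\square$
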